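# How Many True Labels Does Bandit Feedback Need? A Trichotomy for Realizable Multiclass PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many labels, a hypothesis class can be learnable under full supervision and yet not be learnable under bandit feedback, even non-uniformly. We determine how much supervision closes this gap. A randomized learner makes one prediction on each i.i.d. instance, receives bandit feedback, and may query the true label of any earlier instance. We consider discrete distributions, constant confidence, and unrestricted computation.

In the realizable setting, for every class of finite DS dimension, the number of label queries needed for error $\epsilon$ is $0$, $\Theta(1)$, or $\Theta(\log(1/\epsilon))$. These cases occur when a new parameter, the *hiding dimension*, is zero, positive and finite, or infinite, respectively. The upper bounds use $O(\epsilon^{-1-\alpha})$ bandit rounds for any fixed $\alpha>0$, while the lower bounds hold for any finite number of rounds.

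The same three cases occur in the non-uniform framework, where they are determined by countable unions. The known condition for non-uniform PAC learnability under bandit feedback is the first case. Rounded linear functions and rounded inverse-square laws realize the other two. In the uniform agnostic setting, the number of queries is $0$ or $\Theta(1/\epsilon)$.

## 1 Introduction

Checking an answer is often much cheaper than producing one. In multiclass learning, this is the difference between *bandit feedback*, which says whether a prediction was correct, and *full supervision*, which supplies the correct label.

Whether checking suffices depends on how uniform the guarantee must be. In the uniform framework, learning under bandit feedback requires a bounded number of possible labels per instance [Daniely et al., 2011]. In the universal framework of Bousquet et al. [2021], guarantees may depend on the data distribution, and this obstacle disappears for countable label spaces [Hanneke et al., 2025a,b].

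Anonymous [2025] studied the non-uniform framework, where guarantees may depend only on the target hypothesis. That work characterizes learnability under bandit feedback and shows that the obstacle persists: there is a class of Littlestone dimension one that cannot be learned. However, a single informative label identifies the target in that class. So the separation does not tell us how far bandit feedback is from full supervision. We ask:

> *Given a hypothesis class, how many true labels must be added to bandit feedback in order to learn it?*

We keep the i.i.d. bandit protocol and let the learner query the labels of instances from earlier rounds. Boosting suggests that $O(\log(1/\epsilon))$ queries suffice for every learnable class. The difficulty is to understand what happens below this bound. Our contributions, all for discrete distributions, are as follows.

- We prove that realizable uniform learning of a class of finite DS dimension has exactly three possible query rates, and we characterize each combinatorially. In particular, if $o(\log(1/\epsilon))$ queries suffice with arbitrarily many rounds, then $O(1)$ queries suffice with nearly linearly many rounds (Section 4).
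- We prove the corresponding realizable trichotomy in the non-uniform framework (Section 5).
- We show that the uniform agnostic setting has only two rates (Appendix A).
- We give elementary examples, including one class whose uniform, non-uniform, and universal query rates are all different (Appendix B).

### 1.1 Overview of the Main Results

Informally, a set of instances is *hidden* if it splits into two halves, either of which can be labeled in many ways while the other half stays hidden. The hiding dimension $\mathrm{Hdim}(\mathcal H)$ is the largest depth of this recursion when "many" is arbitrarily large. It is zero exactly when the effective label space is finite. Section 3 gives the formal definitions. Throughout, $\epsilon\in(0,1/2]$ and the success probability is $2/3$.

#### 1.1.1 Uniform Multiclass PAC Learning

Let $q_{\mathcal H}(\epsilon)$ be the least number of label queries that, together with some bounded number of bandit rounds, suffices for error $\epsilon$ in the realizable setting. If the DS dimension is infinite, even full supervision is insufficient. Our main result covers all other classes.

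**Theorem 1.1.** *Let $\mathcal H$ have DS dimension at most $d$, where $1\le d<\infty$, and let $J=\mathrm{Hdim}(\mathcal H)$.*

- *If $J=0$, then $q_{\mathcal H}(\epsilon)=0$, and $O(1/\epsilon)$ rounds suffice.*
- *If $0<J<\infty$, then $1\le q_{\mathcal H}(\epsilon)\le O(dJ4^J)$. Moreover, for every $\alpha>0$, there is a learner using $O(1)$ queries and $O(\epsilon^{-1-\alpha})$ rounds, with constants depending on $\mathcal H$ and $\alpha$.*
- *If $J=\infty$, then $\frac13\log_2(1/\epsilon)\le q_{\mathcal H}(\epsilon)\le O(d\log(1/\epsilon))$. The upper bound uses $O(d/\epsilon)$ rounds.*

The main technical contribution is the second case. Given tuples $R$ and $S$ of instances, draw an arrow from $R$ to $S$ if $R$ can be labeled in many ways while $S$ stays hidden at depth $j$. If nothing is hidden at depth $j+1$, this graph has no cycles of length two. The minimax theorem then gives a distribution on tuples under which every tuple receives arrows from at most half of the mass. Learning this distribution to *constant* accuracy uncovers almost all hidden tuples at once. Thus a constant number of queries reduces the depth by one.

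With noisy labels, the picture changes.

**Theorem 1.2.** *Let $\mathcal H$ have DS dimension at most $d$, where $1\le d<\infty$. Its uniform agnostic query complexity is $0$ if $\mathrm{Hdim}(\mathcal H)=0$. Otherwise it lies between $1/(3\epsilon)$ and $\lceil24d/\epsilon\rceil$, where the upper bound may use exponentially many rounds in $d/\epsilon$.*

#### 1.1.2 Non-Uniform Multiclass PAC Learning

Now the numbers of rounds and queries may depend on the target $h$, but not on the distribution of instances.

**Theorem 1.3.** *In the realizable setting, $\mathcal H$ has a non-uniform query bound if and only if it is a countable union of classes of finite DS dimension. For every such class:*

- *Zero queries suffice if and only if $\mathcal H$ is a countable union of classes of hiding dimension zero.*
- *A number $q(h)$ of queries independent of $\epsilon$ suffices if and only if $\mathcal H$ is a countable union of classes of finite hiding dimension.*
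- *Some bound $c(h)\log(1/\epsilon)$ always suffices. If the preceding condition fails, then for every non-uniform query bound $q$ there is a single $h\in\mathcal H$ with $q(h,2^{-j})\ge j/3$ for all $j\ge1$.*

When the effective label space is finite, the DS and Natarajan dimensions are finite together. Hence the first case is the condition in Theorem 1.3 of Anonymous [2025].

#### 1.1.3 Examples

**Proposition 1.4.** *The following classes have finite DS dimension and the stated realizable query rates.*

- *The class $\{x\mapsto\lfloor\langle w,x\rangle\rfloor:w\in\mathbb R^p\}$ on $\mathbb Q^p$ needs a nonzero number of queries independent of $\epsilon$, both uniformly and non-uniformly.*
- *The class $\{x\mapsto\lfloor b/(x-a)^2\rfloor:a\in(0,1)\setminus\mathbb Q,\ b\in(1,2)\}$ on $\mathbb Q$ needs $\Theta(\log(1/\epsilon))$ queries, both uniformly and non-uniformly.*
- *There is a class whose query rate is logarithmic in the uniform framework, constant but nonzero in the non-uniform framework, and zero in the universal framework.*

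Anonymous [2025] closes by asking whether other forms of feedback distinguish the three frameworks. The last example answers this for bandit feedback with label queries.

## 2 Related Work

**Multiclass Learning.** The DS dimension was introduced by Daniely and Shalev-Shwartz [2014] and shown to characterize learnability by Brukhim et al. [2022]. Pabbaraju [2026] obtained the optimal dependence on it. We use these learners as black boxes. Hidden sets are related to the list Littlestone trees of Moran et al. [2023], with the added requirement that either half of one fixed set can be labeled first.

**Bandit Feedback.** Daniely et al. [2011] obtained labeled examples by guessing uniformly and keeping the successes. Our Lemma 4.2 is a version of this reduction. Hanneke et al. [2026] give nearly sharp realizable sample bounds for finite effective label spaces. These works do not allow label queries.

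**Label Queries and Verifiers.** Requesting labels where the current predictor fails goes back to boosting by filtering [Freund, 1995]. Głuch and Urbanke [2021] proved exponential savings from random counterexamples. The closest model to ours is that of Rajaraman et al. [2026], who combine an answer verifier with chain-of-thought demonstrations over a finite alphabet. They show that polylogarithmically many demonstrations in $1/\epsilon$ suffice. Our logarithmic upper bound follows this line of work, and we do not claim its idea as new. To our knowledge, the characterization of constant query complexity and the absence of intermediate rates are new. For active learning without bandit feedback, see Hanneke and Yang [2015]. For other types of queries, see Balcan and Hanneke [2012].

**Non-Uniform Learning.** Decomposing a class according to a learner's guarantee is due to Benedek and Itai [1988], and is also the method of Anonymous [2025]. We use it in Section 5.

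## 3 Notations, Definitions, and Preliminaries

Let $\mathcal X$ be a nonempty set, let $\mathcal Y$ be a nonempty countable set, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. For a class $V$, write $V(x)=\{v(x):v\in V\}$. Its effective label space is *finite* if $\sup_x|V(x)|<\infty$. For a labeling $f$ of some instances, $V[f]$ denotes the members of $V$ that agree with $f$.

All distributions are countably supported, which avoids measurability questions. No bound depends on the support.

**The protocol.** Nature fixes $h\in\mathcal H$ and a distribution $\mathcal D$ on $\mathcal X$. A randomized learner receives $\epsilon$. In each *round*, it sees a fresh $x\sim\mathcal D$, predicts one label, and learns whether that label equals $h(x)$. Between rounds, it may *query* the label of any instance from an earlier round. It eventually outputs a predictor $g:\mathcal X\to\mathcal Y$. We write
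$$U(g)=\{x:g(x)\ne h(x)\},\qquad \mathrm{err}(g)=\mathcal D(U(g)).$$

**Definition 3.1** (Query Complexity). A learner *achieves $(n,q)$ on $(h,\epsilon)$* if, for every $\mathcal D$, with probability at least $2/3$ it halts within $n$ rounds and $q$ queries and has error at most $\epsilon$.

- $q_{\mathcal H}(\epsilon)$ is the least $q$ such that, for some finite $n$, one learner achieves $(n,q)$ on $(h,\epsilon)$ for all $h\in\mathcal H$.
- A function $q(h,\epsilon)$ is a *non-uniform query bound* if, for some finite-valued function $n$, one learner achieves $(n(h,\epsilon),q(h,\epsilon))$ on every $(h,\epsilon)$.

In the *universal* version, the budgets may also depend on $\mathcal D$. In the uniform *agnostic* version, each round draws $(x,y)$ from an arbitrary distribution, and feedback and queries refer to $y$. The goal is then error at most $\inf_{h\in\mathcal H}\mathrm{err}(h)+\epsilon$, with budgets independent of the distribution.

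Every subroutine below is cut off at its stated budgets, so these hold on every run.

**The DS dimension.** A *pseudo-cube* on $m$ instances is a finite nonempty set of labelings in which every labeling has, for each instance, a neighbor differing from it exactly there. The DS dimension is the supremum of those $m$ for which $\mathcal H$ realizes a pseudo-cube. We use the following known results.

**Theorem 3.2.** *Under full supervision:*

1. *[Pabbaraju, 2026, Theorem 1, applied to the one-inclusion predictor] If the DS dimension is at most $d$, there is a deterministic rule $\mathbf A$ whose expected error from $n$ i.i.d. realizable examples is at most $d/(n+1)$.*
2. *[Brukhim et al., 2022] Classes of finite DS dimension are agnostically PAC learnable.*
3. *[Daniely and Shalev-Shwartz, 2014] If a fixed number of examples suffices for error $1/10$ with probability $2/3$ under all realizable distributions, the DS dimension is finite.*

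We take $d\ge1$ to be an integer and define $\mathbf A$ arbitrarily on non-realizable samples. If $N\sim\mathrm{Bin}(n,\pi)$ with $\pi>0$, then $\mathbb E[1/(N+1)]\le1/((n+1)\pi)$. Hence, if $g$ is obtained by running $\mathbf A$ on $N$ i.i.d. examples from a realizable distribution $\mathcal D'$,
$$\pi\,\mathbb E[\mathrm{err}_{\mathcal D'}(g)]\le \frac d{n+1}.\tag{1}$$

**Definition 3.3** (Hiding Dimension). Let $k\ge2$ and $V\subseteq\mathcal Y^{\mathcal X}$.

- $V$ *$k$-hides* $\{x\}$ at depth $1$ if $|V(x)|\ge k$.
- $V$ *$k$-hides* $S$ at depth $j+1$ if $S$ is a disjoint union $S_0\cup S_1$ with the following property for both $b\in\{0,1\}$. There are labelings $f_1,\dots,f_k$ of $S_b$, any two of which differ at every point of $S_b$, such that each $V[f_z]$ $k$-hides $S_{1-b}$ at depth $j$.

$\mathrm{Hdim}(V)$ is the supremum of those $j$ such that, for every $k$, $V$ $k$-hides some set at depth $j$. It is $0$ if there is no such $j$.

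A set hidden at depth $j$ has $2^{j-1}$ points, and $V$ takes at least $k$ values at each of them. Hiding is preserved by enlarging $V$ or decreasing $k$. If $V$ hides a set at depth $j+1$, it hides each half at depth $j$.

## 4 Uniform PAC Learning

### 4.1 The Lower Bound

**Lemma 4.1.** *Suppose $V$ $k$-hides $S$ at depth $j$, and $\epsilon<2^{1-j}$. If a learner achieves $(n,q)$ on $(h,\epsilon)$ for all $h\in V$, then*
$$\frac23\le\frac{2q}j+\frac{n+1}k.$$

*Proof.* Let $\mathcal D$ be uniform on $S$. Error at most $\epsilon$ then means no error on $S$. Cut the learner off at $n$ rounds and $q$ queries.

Fix witnesses for all steps of Definition 3.3, and draw independent uniform pairs $(b_l,z_l)\in\{0,1\}\times[k]$ for $l=1,\dots,j$. At level $l<j$, give half $b_l$ of the current set its $z_l$-th labeling, and continue with the other half and the restricted class. At level $j$, give the last point the $z_j$-th of its $k$ labels. The resulting labeling of $S$ is realized by some $h\in V$.

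Let $\lambda(x)$ be the level at which $x$ is labeled. Condition on the first $l$ pairs, and suppose $\lambda(x)>l$. Then
$$\mathbb E[\lambda(x)-l]\le2,\qquad \Pr[h(x)=y]\le1/k\quad\text{for every }y.\tag{2}$$
The first bound holds because each level labels a remaining point with probability at least $1/2$. The second holds because, at the level where $x$ is labeled, the $k$ choices give it distinct labels.

Consider a modified game with a counter $l$, initially $0$.

- A query at $x$ returns $h(x)$ and raises $l$ to $\max\{l,\lambda(x)\}$.
- A prediction at $x$ gets true feedback if $\lambda(x)\le l$, and is declared incorrect otherwise.

This game inspects only the first $l$ pairs. The other pairs therefore remain independent and uniform, and (2) applies at every step.

The modified game coincides with the real one unless it declares a correct prediction incorrect. This has probability at most $n/k$. Its final counter has expectation at most $2q$, so it equals $j$ with probability at most $2q/j$. If the final counter is smaller, fix a point with $\lambda(x)>l$. The output is correct there with probability at most $1/k$. Adding the three bounds proves the lemma. $\square$

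Letting $k\to\infty$ gives
$$q_{\mathcal H}(\epsilon)\ge\tfrac13\min\{\mathrm{Hdim}(\mathcal H),\lceil\log_2(1/\epsilon)\rceil\}.\tag{3}$$

### 4.2 Logarithmically Many Queries

For the rest of this section, $\mathcal H$ has DS dimension at most $d$. We say that a family of predictors *covers* $x$ if one of them is correct at $x$.

**Lemma 4.2** (Merging). *Given predictors $f_1,\dots,f_\ell$ and a tolerance $\eta>0$, one can use $\lceil d\ell/\eta\rceil$ rounds and no queries to find $g$ with*
$$\mathbb E\,\mathcal D\{x:x\text{ is covered and }g(x)\ne h(x)\}\le\eta.$$

*Proof.* In each round, predict with a uniformly random $f_i$. Run $\mathbf A$ on the successful rounds, whose labels are known.

Let $w(x)$ be the fraction of predictors correct at $x$, and let $\pi=\mathbb E w(x)$. We may assume $\pi>0$. Successes occur with probability $\pi$ and are distributed as $\mathcal D'(x)=w(x)\mathcal D(x)/\pi$. Every covered $x$ satisfies $\mathcal D(x)\le\ell\pi\mathcal D'(x)$. Now apply (1). $\square$

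**Lemma 4.3.** *With $O(d\log(1/\epsilon))$ queries and $O(d/\epsilon)$ rounds, one can achieve error at most $\epsilon$ with probability at least $5/6$.*

*Proof.* Start with any $g_0$. In stage $i$, predict with $g_{i-1}$ for $4d2^i$ rounds. Query the first $4d$ mistakes, or all mistakes if there are fewer, and run $\mathbf A$ on them to obtain $f$. Merge $g_{i-1}$ and $f$ with tolerance $2^{-i}/4$ to obtain $g_i$.

The mistakes are i.i.d. from $\mathcal D$ conditioned on $U(g_{i-1})$. If $N$ is their number, then
$$\frac1{\min\{N,4d\}+1}\le\frac1{4d}+\frac1{N+1}.$$
As in (1), given $g_{i-1}$, the expected mass of $U(g_{i-1})\cap U(f)$ is at most $\mathrm{err}(g_{i-1})/4+2^{-i}/4$. Thus
$$\mathbb E\,\mathrm{err}(g_i)\le\tfrac14\mathbb E\,\mathrm{err}(g_{i-1})+\tfrac122^{-i}.$$
By induction, $\mathbb E\,\mathrm{err}(g_i)\le2^{-i}$. Stop at $i=\lceil\log_2(6/\epsilon)\rceil$ and apply Markov's inequality. $\square$

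### 4.3 Constantly Many Queries

Fix $k\ge2$, and write "hides" for "$k$-hides". A tuple is hidden if its entries are distinct and form a hidden set. Its length determines the depth. We write $S\subseteq U$ if all entries of the tuple $S$ lie in $U$.

Fix a class $V$ and a depth $j$. Put $r=2^{j-1}$, and call the elements of $\mathcal X^r$ *blocks*. For blocks $R,S$, view each $f\in\mathcal Y^r$ as a labeling of $R$, and define
$$F(R,S)=\{f\in\mathcal Y^r:V[f]\text{ hides }S\}.$$
Write $R\to S$ if $F(R,S)$ contains $k$ vectors that pairwise differ in every coordinate.

If $R\not\to S$, choose a maximal subfamily of $F(R,S)$ whose members pairwise differ in every coordinate. It has fewer than $k$ members. Pad it arbitrarily to a list $\varphi_1(R,S),\dots,\varphi_k(R,S)$. If $R\to S$, choose this list arbitrarily. These choices do not depend on the target $h$. We say that $S$ *exposes* coordinate $a$ of $R$ if
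$$h(R_a)\in\{\varphi_z(R,S)_a:z\in[k]\}.$$

**Lemma 4.4.**

1. *If $R\to S$, then $R$ and $S$ share no entry. If also $S\to R$, then $V$ hides their concatenation.*
2. *If $R\not\to S$ and $S$ exposes no coordinate of $R$, then $V[h|_R]$ does not hide $S$.*
3. *Consider a nonempty list of at most $m$ blocks, no two of which have arrows in both directions. Let $s=\lceil18\ln(2m)\rceil$. There is a sequence of $s$ blocks from the list, with repetitions allowed, such that each block on the list receives arrows from at most $2s/3$ of them. We call this sequence a* committee.

*Proof.* (1) If $R\to S$, some subclass takes one value at each entry of $R$ and at least $k$ values at each entry of $S$. So the blocks share no entry. Arrows in both directions are then exactly the condition in Definition 3.3.

(2) Otherwise $h|_R\in F(R,S)$. By maximality, it agrees with some $\varphi_z(R,S)$ in some coordinate, and that coordinate is exposed.

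(3) We use the tournament game of Fisher and Ryan [1992]. The matrix $\mathbb I[R\to S]-\mathbb I[S\to R]$ is skew-symmetric, so its game has value zero. Hence some distribution $p$ on the list satisfies
$$p\{R:R\to S\}\le p\{R:S\to R\}$$
for every $S$ on the list. The two sets are disjoint, so the left side is at most $1/2$.

Following Lipton and Young [1994], draw $s$ blocks independently from $p$. By Hoeffding's inequality, a fixed $S$ receives more than $2s/3$ arrows with probability at most $e^{-s/18}\le1/(2m)$. A union bound finishes the proof. $\square$

A *state* is a pair $(V,g)$, where $h\in V\subseteq\mathcal H$ and $g$ is a predictor. We measure progress by
$$\Phi_j(V,g)=\Pr_{S\sim\mathcal D^{2^{j-1}}}\big[S\subseteq U(g)\text{ and }V\text{ hides }S\big].$$
The number of queries in the next lemma does not depend on $\gamma$.

**Lemma 4.5** (Depth Reduction). *For $j\ge1$ and $\delta\in(0,1)$, there is $c=c(d,j,\delta)\ge1$ such that the following holds for every $\gamma\in(0,1/2]$. Given a state with $\Phi_{j+1}\le\gamma^c$, one can use $O(d4^j/\delta)$ queries and at most $k\gamma^{-c}$ rounds to obtain a state that has $\Phi_j\le\gamma$ with probability at least $1-\delta$.*

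*Proof.* Set
$$r=2^{j-1},\qquad t=\lceil12dr/\delta\rceil,\qquad m=\lceil c_0/\gamma^2\rceil,$$
$$s=\lceil18\ln(2m)\rceil,\qquad M=\left\lceil\frac{24(mr)^{t+1}}{\gamma\delta}\right\rceil.$$
Here $c_0=c_0(\delta)\ge1$ is large enough that $s\le m$ and
$$2m^se^{-\gamma(m-s)/2}\le\delta/4.\tag{4}$$
Such a $c_0$ exists because $\gamma\ge m^{-1/2}$ and $m\ge c_0$. All arrows and lists $\varphi_z$ below refer to the input class $V$. We write $P[a\leftarrow x]$ for the block $P$ with its $a$-th entry replaced by $x$.

---

**Algorithm 1** Depth Reduction, on input $(V,g)$

1. Draw $M$ pairs of blocks $(P^l,Q^l)$, predicting arbitrarily. Merge $g$ with the $rkM$ predictors
$$x\mapsto\varphi_z(P^l[a\leftarrow x],Q^l)_a\qquad(l\in[M],\ a\in[r],\ z\in[k]),$$
using tolerance $1/M$. Call the result $g'$.
2. Draw blocks $R^1,\dots,R^m$, predicting with $g'$. A block is *live* if all its predictions were incorrect. If no block is live, or two live blocks have arrows in both directions, return $(V,g')$. Otherwise choose a committee for the live blocks.
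3. Repeat $t$ times independently: choose a uniformly random committee member, query all its entries, and keep one uniformly random entry. Run $\mathbf A$ on the $t$ kept examples to obtain $f$.
4. Draw $M$ further blocks, predicting with $f$. Let $V'$ consist of the members of $V$ consistent with the queries in Step 3 and the correct predictions in this step. Return $(V',g')$.

---

The algorithm makes at most $tr=O(d4^j/\delta)$ queries and uses $O(drkM^2)$ rounds. Choose $c$ so large that, for all $\gamma\le1/2$, the number of rounds is at most $k\gamma^{-c}$ and $m^2\gamma^c\le\delta/8$. For the analysis, regard the blocks of Step 4 as drawn even if the algorithm returns earlier. We exclude four events, each of probability at most $\delta/4$.

*Event 1: two live blocks have arrows in both directions.* By Lemma 4.2, the probability that some entry of some $R^i$ lies in $U(g')\setminus U(g)$ is at most $mr/M\le\delta/8$. If there is no such entry, Event 1 and Lemma 4.4(1) give two blocks whose concatenation lies in $U(g)$ and is hidden by $V$. This has probability at most $m^2\Phi_{j+1}(V,g)\le\delta/8$.

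*Event 2: the committee fails to generalize.* We use a compression argument [Littlestone and Warmuth, 1986]. For $\sigma\in[m]^s$, let $B_\sigma$ be the set of blocks $S\subseteq U(g')$ that receive arrows from more than $2s/3$ of $R^{\sigma_1},\dots,R^{\sigma_s}$. Let $B_\emptyset$ be the set of all blocks in $U(g')$. Event 2 is that one of these sets has $\mathcal D^r$-mass greater than $\gamma/2$ but contains none of $R^1,\dots,R^m$.

For each $\sigma$, condition on $g'$ and on the blocks indexed by $\sigma$. This fixes $B_\sigma$ and leaves at least $m-s$ independent blocks. So Event 2 has probability at most $(m^s+1)(1-\gamma/2)^{m-s}$, which is at most $\delta/4$ by (4).

*Event 3: Step 3 is reached, and at least $s/3$ committee members contain an error of $f$.* Given the committee, the kept examples are i.i.d. uniform among its $sr$ entries, counted with multiplicity. By Theorem 3.2(1), the expected fraction of members containing an error is at most $rd/(t+1)$. By Markov's inequality, Event 3 has probability at most $3rd/(t+1)\le\delta/4$.

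*Event 4: exceptional blocks have mass greater than $\gamma/2$.* We define two ways for a block $S$ to be *exceptional*, and bound their probabilities for an independent $S\sim\mathcal D^r$.

(a) *$S$ exposes a coordinate of a live block.* Fix $i$ and $a$, and condition on $x=R^i_a$. Say that a pair $(P,Q)$ *works* if $h(x)=\varphi_z(P[a\leftarrow x],Q)_a$ for some $z$. The pair $(R^i,S)$ and the $M$ pairs of Step 1 work independently with a common probability $\theta$. The probability that only $(R^i,S)$ works is $\theta(1-\theta)^M\le1/M$.

If a pair from Step 1 works, then $x$ is covered in the merge. Averaging over $x$, Lemma 4.2 shows that $x$ is both covered and in $U(g')$ with probability at most $1/M$. Summing over $i$ and $a$, case (a) has probability at most $2mr/M$.

(b) For $\tau=((i_1,a_1),\dots,(i_t,a_t))\in([m]\times[r])^t$, let $f_\tau$ be the output of $\mathbf A$ on the instances $R^{i_1}_{a_1},\dots,R^{i_t}_{a_t}$ with their true labels. Call a block $R$ *$(\tau,S)$-useful* if $f_\tau$ is correct on all of $R$ and $V[h|_R]$ does not hide $S$. The second way is: *for some $\tau$ and some $i\notin\{i_1,\dots,i_t\}$, the block $R^i$ is $(\tau,S)$-useful, but no block of Step 4 is.*

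Fix $\tau$ and $i$, and condition on $S,R^{i_1},\dots,R^{i_t}$. Usefulness is now a fixed property of blocks, while $R^i$ and the $M$ blocks of Step 4 are i.i.d. The probability that only $R^i$ has this property is again at most $1/M$. So case (b) has probability at most $m(mr)^t/M$.

The expected mass of exceptional blocks is therefore at most $3(mr)^{t+1}/M\le\gamma\delta/8$. By Markov's inequality, Event 4 has probability at most $\delta/4$.

*Conclusion.* Suppose none of the four events occurs. If no block is live, then $B_\emptyset$ has mass at most $\gamma/2$, and we are done. Otherwise, let $\sigma$ index the committee. By the definition of a committee, $B_\sigma$ contains none of the $R^i$, so its mass is at most $\gamma/2$.

Take any non-exceptional block $S\subseteq U(g')$ outside $B_\sigma$. At least $s/3$ committee members have no arrow to $S$, and fewer than $s/3$ contain an error of $f$. So some member $R$ has no arrow to $S$ and contains no error of $f$. Since $R$ is live, $S$ exposes none of its coordinates. By Lemma 4.4(2), $V[h|_R]$ does not hide $S$.

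If $R$ was queried, then $V'\subseteq V[h|_R]$. Otherwise, let $\tau$ record the choices in Step 3, so that $f=f_\tau$ and $R$ is $(\tau,S)$-useful. Since $S$ is not exceptional, some block $R'$ of Step 4 is $(\tau,S)$-useful. All predictions on $R'$ were correct, so $V'\subseteq V[h|_{R'}]$.

In both cases $V'$ does not hide $S$. Hence $\Phi_j(V',g')\le\gamma/2+\gamma/2$. $\square$

**Lemma 4.6.** *Suppose $J\ge1$ and $\mathcal H$ $k$-hides no set at depth $J+1$. There is $c=c(d,J)\ge1$ such that, for every $\beta\in(0,1/2]$, one can achieve error at most $\beta$ with probability at least $5/6$, using $O(dJ4^J)$ queries and at most $k\beta^{-c}$ rounds.*

*Proof.* Put $\delta=1/(6J+6)$, $\gamma_1=\beta/2$, and $\gamma_{j+1}=\gamma_j^{c(d,j,\delta)}$. Start from $(\mathcal H,g)$ with any $g$, so that $\Phi_{J+1}=0$. Apply Lemma 4.5 for $j=J,\dots,1$ with parameter $\gamma_j$. With probability at least $1-J\delta$, the final state $(V,g)$ has $\Phi_1\le\beta/2$.

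Choose $k-1$ predictors that list $V(x)$ whenever $|V(x)|<k$. Together with $g$, they cover every $x$ except possibly those with $x\in U(g)$ and $|V(x)|\ge k$. These points have mass $\Phi_1(V,g)$. Merge the $k$ predictors with tolerance $\delta\beta/2$. With probability at least $1-\delta$, the error on covered points is at most $\beta/2$. Summing the budgets proves the lemma. $\square$

Appendix A.1 reduces the number of rounds as follows.

**Lemma 4.7.** *Under the assumptions of Lemma 4.6, for every $\alpha>0$, one can achieve error at most $\epsilon$ with probability at least $5/6$, using $O(1)$ queries and $O(k^2\epsilon^{-1-\alpha})$ rounds. The constants depend only on $d$, $J$, and $\alpha$.*

*Proof of Theorem 1.1.* The lower bounds follow from (3), since $q_{\mathcal H}(\epsilon)$ is an integer. If $J=0$, finitely many predictors list $\mathcal H(x)$ at every $x$. Merging them with tolerance $\epsilon/6$ gives error at most $\epsilon$ with probability at least $5/6$. If $0<J<\infty$, then for some $k$ no set is $k$-hidden at depth $J+1$, and Lemmas 4.6 and 4.7 apply. If $J=\infty$, use Lemma 4.3. $\square$

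## 5 Non-Uniform PAC Learning

The upper bounds transfer to countable unions because testing a predictor costs no label queries.

*Proof of Theorem 1.3.* Suppose $\mathcal H=\bigcup_{i\ge1}\mathcal H_i$, where each $\mathcal H_i$ has finite DS dimension. If $\mathcal H$ also has a countable cover by classes of zero or finite hiding dimension, intersect the two covers so that the $\mathcal H_i$ have that property too.

For $i=1,2,\dots$, run the learner of Section 4 for $\mathcal H_i$, with accuracy $\epsilon/4$ and success probability $5/6$. Test its output by predicting with it for $O(i/\epsilon)$ rounds. Halt if the observed error is at most $\epsilon/2$. By Chernoff's bound, the constant can be chosen so that test $i$ accepts a predictor of error greater than $\epsilon$, or rejects one of error at most $\epsilon/4$, with probability at most $2^{-i}/6$.

If $h\in\mathcal H_i$, then with probability at least $2/3$ the learner halts by stage $i$ with error at most $\epsilon$. It then uses at most the sum of the first $i$ query budgets. This gives all three upper bounds.

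Conversely, suppose a learner achieves $(n(h,\epsilon),q(h,\epsilon))$ on every $(h,\epsilon)$. A fully supervised learner can simulate it. By Theorem 3.2(3), each class $\{h:n(h,1/10)\le N\}$ has finite DS dimension, and these classes cover $\mathcal H$.

Next, for integers $j,N\ge1$, define
$$\mathcal G_{j,N}=\{h\in\mathcal H:n(h,2^{-j})\le N\text{ and }q(h,2^{-j})<j/3\}.$$
At accuracy $2^{-j}$, the learner achieves $(N,\lceil j/3\rceil-1)$ throughout this class. By (3), $\mathrm{Hdim}(\mathcal G_{j,N})<j$.

If $q\equiv0$, the classes $\mathcal G_{1,N}$ cover $\mathcal H$ and have hiding dimension zero. If $\mathcal H$ is not a countable union of classes of finite hiding dimension, some $h$ lies outside every $\mathcal G_{j,N}$. This $h$ has $q(h,2^{-j})\ge j/3$ for all $j$. In particular, no bound independent of $\epsilon$ exists. $\square$

**Remark 5.1.** In the universal framework, a class of finite DS dimension needs no queries. Enumerate $\mathcal Y$. In stage $i$, merge the first $i$ constant predictors with tolerance $\epsilon/48$, and test as above. For some $i$ depending on $(h,\mathcal D,\epsilon)$, these predictors cover mass at least $1-\epsilon/8$. That stage has error at most $\epsilon/4$ with probability at least $5/6$.

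## 6 Conclusion, Discussion, and Future Directions

In realizable PAC learning over discrete distributions, the gap between bandit feedback and full supervision has three possible sizes: no labels, constantly many labels, or logarithmically many labels. The hiding dimension determines which occurs, directly in the uniform framework and through countable unions in the non-uniform framework.

The bounds also apply to large finite label spaces. Lemma 4.7 uses a number of queries independent of $k$. Conversely, by Lemma 4.1, a set that is $k$-hidden at depth $j\le\lceil\log_2(1/\epsilon)\rceil$ forces $j/4$ queries from every learner with at most $k/6-1$ rounds.

Three questions remain open. In the constant case, our bounds for small $\epsilon$ are $J/3$ and $O(dJ4^J)$, and the correct dependence on $J$ is unknown. Algorithm 1 revisits earlier instances, and we do not know the characterization when each query must immediately follow its round. Finally, our learners are information-theoretic, and it would be useful to find efficient versions for concrete classes.

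## References

Anonymous. Non-uniform multiclass learning with bandit feedback. Manuscript submitted to NeurIPS, 2025.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

M.-F. Balcan and S. Hanneke. Robust interactive learning. In *COLT*, 2012.

G. M. Benedek and A. Itai. Nonuniform learnability. In *ICALP*, 1988.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *STOC*, 2021.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. In *COLT*, 2011.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

D. C. Fisher and J. Ryan. Optimal strategies for a generalized "scissors, paper, and stone" game. *American Mathematical Monthly*, 1992.

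Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

G. Głuch and R. Urbanke. Exponential separation between two learning models and adversarial robustness. In *NeurIPS*, 2021.

S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.

S. Hanneke, A. Shaeiri, and H. Wang. For universal multiclass online learning, bandit feedback and full supervision are equivalent. In *ALT*, 2025a.

S. Hanneke, A. Shaeiri, and Q. Zhang. Universal rates for multiclass learning with bandit feedback. In *COLT*, 2025b.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 2015.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

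N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. In *COLT*, 2023.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. J. Foster, and A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.

## A Remaining Proofs

### A.1 Nearly Linearly Many Rounds

We would like to run a learner on the error region of the current predictor. However, testing whether an instance lies in this region uses up its only prediction. The next lemma gets around this.

**Lemma A.1.** *Let $\beta,\delta\in(0,1)$. Suppose a learner $\mathbf B$ uses at most $n\ge1$ rounds and $q$ queries, and has error at most $\beta$ with probability at least $1-\delta$ for every target and distribution. Given $u\in(0,1]$ and $g$ with $\mathrm{err}(g)\le u$, one can use $q$ queries and $O(dn^2/(\delta\beta u))$ rounds to obtain error at most $2\beta u$ with probability at least $1-4\delta$.*

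*Proof.* Let $\eta=\delta\beta u/(2n)$. Draw the random seed of $\mathbf B$ in advance. Before each of its rounds, its next prediction is then a known function $f$ of the next instance.

To simulate this round, merge $g$ and $f$ with tolerance $\eta$ to obtain $\tilde f$. Wherever $\tilde f(x)\notin\{g(x),f(x)\}$, replace it by $g(x)$. This creates no new error at a covered point. Hence
$$U(\tilde f)=(U(g)\cap U(f))\cup W,\qquad \mathbb E\,\mathcal D(W)\le\eta,$$
where $W$ is the set of covered points at which $\tilde f$ errs.

Now make up to $\lceil1/\eta\rceil$ trials, stopping once an instance is passed to $\mathbf B$. In each trial, draw $x$ and toss a fair coin.

- On heads, predict $f(x)$. If this is correct and $f(x)\ne g(x)$, pass $x$ to $\mathbf B$ with feedback "correct".
- On tails, predict $\tilde f(x)$. If this is incorrect, pass $x$ to $\mathbf B$ with feedback "incorrect".

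Label queries of $\mathbf B$ are forwarded. If all trials of some round fail, stop and set $f^*=g$. Otherwise let $f^*$ be the output of $\mathbf B$.

We claim that $\mathcal D(U(g)\cap U(f^*))\le\beta u$ with probability at least $1-3\delta$. This is immediate if $\mathrm{err}(g)\le\beta u$, so assume otherwise.

Consider an ideal simulation with unlimited trials, in which tails passes exactly the points of $U(g)\cap U(f)$. Heads passes exactly the points of $U(g)\setminus U(f)$. So every point of $U(g)$ is passed with probability $1/2$, with true feedback, and no other point is passed. The ideal simulation is thus a run of $\mathbf B$ on $\mathcal D$ conditioned on $U(g)$. It satisfies the claimed inequality with probability at least $1-\delta$.

The number $T$ of ideal trials in one round has mean $2/\mathrm{err}(g)\le2/(\beta u)$. The real simulation deviates in that round only if $T>1/\eta$ or one of these trials lands in $W$. By Markov's inequality and Wald's identity, respectively, each event has probability at most $2\eta/(\beta u)=\delta/n$. Summing over rounds proves the claim.

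Finally, merge $g$ and $f^*$ with tolerance $\delta\beta u$. This adds error at most $\beta u$ with probability at least $1-\delta$. The total number of rounds is $O(dn/\eta)$. $\square$

*Proof of Lemma 4.7.* Let $c$ be the exponent in Lemma 4.6, and set
$$N=\lceil2c/\alpha\rceil,\qquad \delta=\frac1{24N},\qquad \beta=\frac{\epsilon^{1/N}}2.$$
Run the learner of Lemma 4.6 independently $\lceil\log_2(2/\delta)\rceil$ times with accuracy $\beta/2$, and merge the outputs with tolerance $\delta\beta/4$. This gives a learner $\mathbf B$ with error at most $\beta$ with probability at least $1-\delta$. It uses $O(1)$ queries and $n=O(k\beta^{-c})$ rounds. Note that the exponent $c$ does not depend on $\delta$.

Starting from any predictor, apply Lemma A.1 with $u=\epsilon^{(i-1)/N}$ for $i=1,\dots,N$. With probability at least $1-4N\delta=5/6$, the final error is at most $\epsilon$. In every application, $\beta u\ge\epsilon/2$ and $n^2=O(k^2\epsilon^{-\alpha})$. This gives the stated budgets. $\square$

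### A.2 Agnostic Setting

*Proof of Theorem 1.2.* For the upper bounds, fix $h\in\mathcal H$ whose error is within $\epsilon/4$ of the infimum. We first find lists $\Lambda(x)$ of bounded size such that, with probability at least $5/6$,
$$\Pr_{(x,y)}[y=h(x)\text{ and }y\notin\Lambda(x)]\le\epsilon/4.\tag{5}$$

If $\mathrm{Hdim}(\mathcal H)=0$, take $\Lambda(x)=\mathcal H(x)$. Otherwise, query the first $q=\lceil24d/\epsilon\rceil$ examples. In the spirit of Hopkins et al. [2022], let $\Lambda(x)$ contain the predictions of $\mathbf A$ trained on each of their $2^q$ subsequences. One subsequence consists of exactly the examples with $y=h(x)$. By (1), the left side of (5) has expectation at most $d/q\le\epsilon/24$, and Markov's inequality applies.

Pad the lists to a common size $\ell$, and let $\rho=\Pr[y\in\Lambda(x)]$. Predict uniformly from $\Lambda(x)$. Successes occur with probability $\rho/\ell$ and are i.i.d. from the distribution conditioned on $y\in\Lambda(x)$. Run the agnostic learner of Theorem 3.2(2) on them.

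Assume (5). If $\rho\le\epsilon/2$, every hypothesis has accuracy at most $\epsilon$, so any output is acceptable. Otherwise, a number of rounds depending only on $\mathcal H$ and $\epsilon$ suffices to get, with probability at least $5/6$, conditional accuracy at least that of $h$ minus $\epsilon/2$. By (5), the unconditional accuracy is then at least that of $h$ minus $3\epsilon/4$, as required.

For the lower bound, suppose $\mathrm{Hdim}(\mathcal H)>0$, and consider a learner with budgets $(n,q)$. For any $K$, choose $x$ and $K$ labels in $\mathcal H(x)$. Let $y^*$ be uniform among these labels. Every example has instance $x$. Its label is drawn uniformly from the $K$ labels and then, independently with probability $2\epsilon$, replaced by $y^*$. Excess error at most $\epsilon$ requires predicting $y^*$ at $x$.

Compare this with the run without replacements, which is independent of $y^*$ and of the replacement coins. The two runs differ only if the run without replacements does one of the following:

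- it queries an example marked for replacement, which has probability at most $2\epsilon q$;
- in some round it predicts $y^*$ or that round's original label, which has probability at most $2n/K$.

The run without replacements outputs $y^*$ with probability at most $1/K$. Hence $2/3\le2\epsilon q+(2n+1)/K$. Let $K\to\infty$. $\square$

## B Examples

*Proof of Proposition 1.4.* The DS dimension is at most the VC dimension of the family of graphs $\{(x,h(x)):x\in\mathcal X\}$. Indeed, starting from one labeling in a pseudo-cube, we can change exactly any chosen set of coordinates, one at a time. The graphs in our first two classes are
$$\{y\le\langle w,x\rangle<y+1\}\qquad\text{and}\qquad\{y(x-a)^2\le b<(y+1)(x-a)^2\}.$$
Each is an intersection of two halfspaces in finitely many fixed features of $(x,y)$. So both classes have finite DS dimension, as does their union when $p=1$.

**Rounded linear functions.** We show that the hiding dimension is at most $L=\lfloor\log_2p\rfloor+1$. Suppose $S$ is $(p+2)$-hidden at depth $L+1$. Choose a basis $B\subseteq S$ of the span of $S$ with maximum volume. By Cramer's rule, each $x\in S$ is a combination of $B$ with coefficients in $[-1,1]$. That is, $B$ is a barycentric spanner [Awerbuch and Kleinberg, 2008].

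Descend $L$ levels of Definition 3.3, each time labeling a half that contains at least half of the unlabeled points of $B$. Since $p<2^L$, this labels all of $B$. The resulting subclass still takes at least $p+2$ values at some $x\in S$. But any two of its parameters satisfy $|\langle w-w',x\rangle|\le p$, which allows at most $p+1$ values. This is a contradiction.

On the other hand, every infinite subclass has positive hiding dimension. Given $k$ distinct parameters, choose a rational $x$ at which their inner products are distinct, and scale $x$ until their floors are distinct. The class is uncountable, so every countable cover has an infinite member. This counting argument is the one used by Anonymous [2025]. Theorems 1.1 and 1.3 now give the first statement.

**Rounded inverse-square laws.** Fix $k$. We prove the following claim by induction on $j$.

*For every nonempty open interval $I\subseteq(0,1)$ and every $\lambda>0$, there is $S\subseteq I\cap\mathbb Q$ with this property: for every open interval $K\subseteq(1,2)$ of length at least $\lambda$, every subclass whose parameters are dense in $I\times K$ $k$-hides $S$ at depth $j$.*

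Choose $c_0,c_1\in I$ at distance $\rho>0$, where $\rho^2\le\lambda/(k+1)$. Choose disjoint open intervals $I_0,I_1\subseteq I$ around them, so small that
$$|(x-a)^{-2}-\rho^{-2}|<1/6$$
whenever $x$ lies in one interval and $a$ in the other. Any admissible $K$ contains $k$ of the intervals
$$K_y=\big(\rho^2(y+\tfrac13),\ \rho^2(y+\tfrac23)\big),\qquad y\in\mathbb Z.$$
Since $b<2$, for $e\in\{0,1\}$ every hypothesis with parameters in $I_{1-e}\times K_y$ equals $y$ throughout $I_e\cap\mathbb Q$.

For $j=1$, any rational point of $I_0$ therefore works. For $j>1$, take $S_e\subseteq I_e$ from the claim for depth $j-1$, interval $I_e$, and length $\rho^2/3$. Label $S_e$ constantly by any of the $k$ values $y$. The restricted class has parameters dense in $I_{1-e}\times K_y$, so it $k$-hides $S_{1-e}$. Thus $S_0\cup S_1$ proves the claim.

Consequently, every subclass whose parameters are dense in some open rectangle has infinite hiding dimension. The full parameter set is comeager in $(0,1)\times(1,2)$. By the Baire category theorem, every countable cover of the class includes such a subclass. Theorems 1.1 and 1.3 give the second statement.

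**Three different rates.** Take the union of the first class, with $p=1$, and a countable subclass of the second whose parameters are dense. Its hiding dimension is infinite, so its uniform rate is logarithmic. It is the union of a class of hiding dimension one and countably many singletons, and it contains the first class. So its non-uniform rate is constant but nonzero. By Remark 5.1, its universal rate is zero. $\square$
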